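# Universal Consistency of Process Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression (GPR) and extended t-process regression (eTPR) give all errors the same variance, but are often applied where this is false. We determine which priors make such models universally consistent. This means that the posterior of the regression function converges in design probability under every law of i.i.d. data with finite response variance and nonzero noise, whenever the true function and the average error variance lie in the support of the prior.

Suppose that the prior process is uniformly bounded or can approximate constants, and that the noise variance is bounded away from zero a priori. Then universal consistency holds if and only if a Bayes factor grows subexponentially on white noise of every amplitude, at every design. For bounded priors, this says that the prior masses of the cells of arbitrarily fine partitions can be made summable to every positive power.

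For the eTPR model with a standard stationary kernel and a bounded signal-to-noise ratio independent of the length scales, no lower bound on the noise variance is needed. This model is universally consistent if and only if the number of length-scale cells in the unit cube has all exponential moments. Many standard hyperpriors fail this test. A penalty that passes it gives a universally consistent predictor in closed form.

## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)$ with law $Q$, and write
$$y_i=f_0(x_i)+\epsilon_i,\qquad E(\epsilon_i\mid x_i)=0. \tag{1}$$
The inputs lie in a Borel set $\mathcal X\subset R^p$, and the error law may change with the input in any way. A process regression model analyses these data as if
$$y_i=f(x_i)+\sqrt r\,z_i, \tag{2}$$
where $f$ is a random function, $r$ is a random variance and the $z_i$ are independent $N(0,1)$ variables.

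The eTPR model of Wang, Shi and Lee (2017), which extends that of Shah et al. (2014), has this form for a single curve. Its purpose is to keep the closed forms of GPR while resisting large errors in sparsely sampled regions, where GPR can overfit (Wauthier and Jordan, 2010). Building on Seeger et al. (2008), Wang, Shi and Lee prove information consistency when the errors follow the assumed law and the kernel estimates converge. That result leaves out the contaminated data which motivate the model. We ask which models recover $f_0$ whatever the design and the error law may be. This is universal consistency, in the spirit of Stone (1977).

For correctly specified models, posterior consistency is well understood (Schwartz, 1965; Barron, 1988; Walker, 2004). Recent work on length scales includes likelihood asymptotics for data drawn from a Gaussian process (Qaqish et al., 2026) and consistency of kernel ridge regression at the training points (Mu et al., 2026).

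Under misspecification, sufficient conditions are given by Kleijn and van der Vaart (2006), Shalizi (2009), De Blasi and Walker (2013) and Ramamoorthi et al. (2015). Of these, Shalizi's is nearest to ours. It asks for uniform convergence on a sieve whose complement has exponentially small prior mass, at a rate depending on the truth. In the other direction, Grünwald and Langford (2007) prove inconsistency in a specially constructed classification model. Grünwald and van Ommen (2017) show it by simulation in heteroscedastic linear regression. We know of no published condition on the prior that is both necessary and sufficient for universal consistency.

This paper gives such a condition. It plays the role for model (2) that the entropy condition of Vapnik and Chervonenkis (1981) plays for uniform laws of large numbers. There are three main conclusions.

1. Under a mild richness assumption, and with $r$ bounded away from zero, consistency under all laws in the support of the prior is decided by the behaviour of the prior on Gaussian white noise (Proposition 1). The prior need not be Gaussian, smooth or parametric.
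2. For uniformly bounded priors, the condition is a summability condition of Walker's type, with every positive power in place of the square root (Proposition 2).
3. For squared exponential, Matérn and rational quadratic kernels with bounded amplitude, it is an explicit moment condition on the hyperprior. For Matérn kernels the amplitude may be unbounded. In both cases the amplitude is independent of the length scales (Proposition 4).

Section 2 defines the models and Section 3 gives the criterion. Section 4 evaluates it for GPR and eTPR, Section 5 has examples and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Models and universal consistency

Let $g$ be a jointly measurable real process on $\mathcal X$, and let $r>0$ be independent of $g$. We put $f=\chi(r)g$ in (2), with one of two choices:

- *separate scale*, $\chi(r)=1$;
- *shared scale*, $\chi(r)=\sqrt r$.

We write $\Pi$ and $E_\Pi$ for prior probability and expectation, and $\Pr$ and $E$ for those over the data $\mathcal D_n$.

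Suppose that $g\mid\theta\sim GP(0,k_\theta)$ for a random hyperparameter $\theta$. Separate scale then gives hierarchical GPR. Shared scale with an inverse gamma variance, $r\sim \mathrm{IG}(\nu,\omega)$, gives the eTPR model with a hyperprior on its kernel. Here the kernel is measured relative to the noise level.

Let $P$ be the law of $x$, called the *design*, and let $v=E\epsilon^2$. Write $\|\cdot\|_P$ for the norm of $L^2(P)$, and put
$$\langle g,h\rangle_n=\frac1n\sum_{i=1}^n g(x_i)h(x_i),\qquad \|g\|_n^2=\langle g,g\rangle_n,\qquad \rho(g,h)=\int\min(1,|g-h|)\,dP .$$
We identify a function with its vector of values at the inputs when convenient. The distance $\rho$ metrizes convergence in probability at a new input.

We call $Q$ *admissible* if $Ey^2<\infty$, $v>0$ and
$$\Pi(\|f-f_0\|_P<\delta,\ |r-v|<\delta)>0\quad\text{for every }\delta>0 .$$
The last requirement is automatic for priors of full support. The model is *consistent at* $Q$ if, for every $\delta>0$,
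$$\Pi\{\rho(f,f_0)>\delta\ \text{ or }\ \|f-f_0\|_n>\delta\mid\mathcal D_n\}\to0\quad\text{in probability}. \tag{3}$$
It is *universally consistent* if it is consistent at every admissible $Q$.

The following example shows what can go wrong. Given a design $P$, a point $x_0$ and a small $\eta>0$, let
$$
\begin{aligned}
&x=x_0,\quad \epsilon\sim N\big(0,\tfrac{v}{2(1-\eta)}\big)&&\text{with probability }1-\eta,\\
&x\sim P,\quad \epsilon\sim N\big(0,\tfrac{v}{2\eta}\big)\text{ independently}&&\text{with probability }\eta .
\end{aligned}\tag{4}
$$
Observations of the second kind are rare inputs with large errors, so they are outlying in both input and output space. The replicates at $x_0$ hold the average error variance at $v$. Relative to that level, the rare observations are white noise of amplitude $(2\eta)^{-1/2}$, and a flexible prior may fit them.

The device of adding many easy observations at one input comes from Grünwald and Langford (2007) and Grünwald and van Ommen (2017). We show that, under the assumptions of Proposition 1, a model that is consistent at the admissible laws of the form (4) is universally consistent.

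## 3. A criterion for universal consistency

### 3.1 The white noise condition

Let $x_1,\dots,x_n$ be drawn from $P$, and let $\xi_1,\dots,\xi_n$ be independent $N(0,1)$ variables, independent of the inputs. Define
$$Z_n(t)=E_\Pi\exp\Big\{t\sum_{i=1}^n\xi_i\,g(x_i)-\frac12\sum_{i=1}^n g(x_i)^2\Big\}.$$
This is the Bayes factor of the prior against the zero function, computed with unit noise variance, when the responses are $t\xi_i$. Our condition at the design $P$ is

**(W)** $\quad E\log\{1+Z_n(t)\}=o(n)$ for every $t>0$.

For $t\le1$ it holds for every prior, since $EZ_n(t)\le1$. It is therefore a restriction on how the prior responds to noise larger than the model expects.

For the converse we need the prior to support some suitable true function:

**(S)** Either $|g|$ is bounded by a nonrandom constant, or every constant function lies in the $L^2(P)$-support of $g$ for every design $P$.

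**Proposition 1.**

*(i) Suppose that (W) holds at $P$, and let $Q$ be admissible with design $P$. Assume one of the following:*

- *(T1) the prior of $r$ is supported away from zero;*
- *(T2) the scale is separate and $y$ has a uniformly bounded conditional density given $x$.*

*Then the model is consistent at $Q$. For each $\delta>0$ there is $c>0$ such that the posterior probability in (3) is at most $e^{-cn}$, with probability tending to one.*

*(ii) Suppose that (S) holds and that (W) fails at $P$. Then, for either scale and any prior on $r$, there are an admissible law of the form (4), with $f_0$ bounded, and constants $\delta,c>0$ such that for infinitely many $n$,*
$$\Pr\Big[\Pi\{\rho(f,f_0)\le\delta\ \text{ or }\ \|f-f_0\|_n\le\delta\mid\mathcal D_n\}\le e^{-cn}\Big]\ge c .$$

*In particular, under (S) and (T1), the model is universally consistent if and only if (W) holds at every design.*

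With separate scale and an arbitrary prior on $r$, the same equivalence holds under (S) within the class of laws with bounded conditional densities.

In part (ii), $\rho$ refers to the design of (4). The posterior leaves the truth in both distances, so either distance alone would define the same class of universally consistent models.

### 3.2 A summability condition

Condition (W) can also be expressed without reference to a sample. Let $\rho^*(g,h)=\int|\arctan g-\arctan h|\,dP$, and consider the following condition at $P$.

**(R)** For all $\delta>0$ and $s>0$, a set of prior probability one can be partitioned into measurable sets $A_1,A_2,\dots$ of $\rho^*$-diameter at most $\delta$ such that $\sum_j\Pi(g\in A_j)^s<\infty$.

**Proposition 2.** *For every prior, (R) implies (W). If $g$ is uniformly bounded, the two are equivalent. Hence, under (T1), a uniformly bounded prior is universally consistent if and only if (R) holds at every design.*

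For correctly specified density models, Walker (2004) showed that the case $s=1/2$, with Hellinger cells and a support condition, is sufficient. Related sums appear in Barron and Cover (1991) and Zhang (2006). Proposition 2 shows that summability to every power is exactly what universal consistency requires.

For example, put weights $w_j$ on uniformly bounded functions that are uniformly separated in $L^1(P)$. Then (W) holds at $P$ for geometric weights and fails for every power law.

## 4. GPR and eTPR models

### 4.1 Relation to information consistency

Let $g\mid\theta\sim GP(0,k_\theta)$, and let $K_\theta$ be the kernel matrix at the inputs. The smoother matrix and its degrees of freedom are
$$H_\theta=K_\theta(I+K_\theta)^{-1},\qquad d_n(\theta)=\operatorname{tr}H_\theta .$$

We call the kernel family *regular at* $P$ if there are sets $\Theta_n$ with two properties. First, $n^{-1}\log\Pi(\theta\notin\Theta_n)\to-\infty$. Second, the kernels $k_\theta$, $\theta\in\Theta_n$, have an $n^{-2}$-net of $e^{o(n)}$ kernels in the uniform norm on $(\operatorname{supp}P)^2$.

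**Proposition 3.** *For any kernel family, (W) at $P$ implies*
$$E\log\Big[1+E_\Pi\big\{|I+K_\theta|^{-1/2}e^{t\,d_n(\theta)}\big\}\Big]=o(n)\quad\text{for every }t>0. \tag{5}$$
*For a family that is regular at $P$, (5) is equivalent to (W). If $\sup_{\theta,u}k_\theta(u,u)<\infty$, then (5) is equivalent to*
$$E\log E_\Pi|I+K_\theta|^t=o(n)\quad\text{for every }t>0. \tag{6}$$

Information consistency in Seeger et al. (2008) and in Wang, Shi and Lee (2017) rests on the condition $E\log|I+K|=o(n)$. For a fixed kernel, (6) is the same condition. When the kernel is learned, every exponential moment of the log-determinant under the hyperprior must be controlled.

### 4.2 Stationary kernels

Let $\mathcal X$ be $R^p$ or $[0,1]^p$, and let
$$k_\theta(u,u')=\tau\,\kappa\{a_1(u_1-u_1'),\dots,a_p(u_p-u_p')\},\qquad\theta=(\tau,a_1,\dots,a_p). \tag{7}$$
Here $\kappa$ is a Hölder continuous correlation function whose spectral density is bounded away from zero on compact sets. The squared exponential, Matérn and rational quadratic functions qualify.

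The amplitude $\tau>0$ is independent of the inverse length scales $a_l>0$. The $a_l$ may be dependent or equal. We treat two cases:

- (a) $\tau$ is bounded, and we put $\psi=1$;
- (b) $\kappa$ is Matérn with smoothness $\alpha$, the prior on $\tau$ is arbitrary, and we put $\psi=(1+\tau)^{1/(2\alpha)}$.

The number of cells that the kernel can resolve in the unit cube is measured by
$$N(\theta)=\prod_{l=1}^p(1+a_l\psi).$$

**Proposition 4.** *In cases (a) and (b), condition (S) holds, and (W) holds at every design if and only if*
$$E_\Pi\,e^{tN(\theta)}<\infty\quad\text{for every }t>0. \tag{8}$$
*Thus (8) is always necessary for universal consistency, and it is sufficient under (T1).*

*For the eTPR model in case (a), (T1) is not needed. This model is consistent at every law with $Ey^2<\infty$ and $v>0$ if and only if (8) holds.*

The last statement covers discrete responses, skewed and heteroscedastic errors, singular or unbounded designs and discontinuous regression functions.

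### 4.3 A predictor in closed form

Averaging over $\theta$ loses the explicit predictive distribution of the eTPR model. Penalized maximum likelihood keeps it.

**Corollary 1.** *Consider the eTPR model in case (a). Suppose that the hyperprior satisfies (8) and is carried by a countable set with at most polynomially many points in $\{N\le n\}$. Let $\hat\theta$ maximize*
$$\log\Pi(\{\theta\})-\tfrac12\log|I+K_\theta|-\big(\tfrac n2+\nu\big)\log\{2\omega+y^T(I+K_\theta)^{-1}y\},$$
*where $y=(y_1,\dots,y_n)^T$, and define*
$$\hat f(u)=\big(k_{\hat\theta}(u,x_1),\dots,k_{\hat\theta}(u,x_n)\big)(I+K_{\hat\theta})^{-1}y .$$
*Then $\rho(\hat f,f_0)\to0$ and $\|\hat f-f_0\|_n\to0$ in probability, under every law with $Ey^2<\infty$ and $v>0$.*

For instance, one may take $\tau$ from a finite set and each $a_l$ from $\{1,2,4,\dots\}$, and subtract $N\log N$ from the eTPR log-likelihood.

## 5. Examples

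### 5.1 Common hyperpriors

Table 1 evaluates (8). In the rows with a single $a$, the kernel is isotropic and has length scale $1/a$.

**Table 1.** Hyperpriors and the moment condition (8).

| Kernel | Hyperprior | Does (8) hold? |
|---|---|---|
| Case (a) | inverse gamma, log-normal or half-Cauchy on $1/a$ | no |
| Case (a) | gamma on $a^p$ (van der Vaart and van Zanten, 2009) | no |
| Case (a) | exponential on $a^{p/2}$ (Fuglstad et al., 2019) | no |
| Case (a) | independent gamma priors on $a_1^2,\dots,a_p^2$ | exactly when $p=1$ |
| Case (a) | density of $a$ with tail $\exp(-a^p\log^q a)$, $q>0$ | yes |
| Matérn, fixed $a$ | inverse gamma on $\tau$, or half-Cauchy on $\sqrt\tau$ | no |
| Matérn, fixed $a$ | exponential on $\sqrt\tau$ | exactly when $\alpha>p$ |
| Matérn, fixed $a$ | half-normal on $\sqrt\tau$ | exactly when $\alpha>p/2$ |

Van der Vaart and van Zanten (2009, Theorem 3.1) treat the squared exponential process with the tails of the fifth row for all $q\ge0$. With correctly specified Gaussian errors, all these priors adapt to Hölder smoothness at the minimax rate up to logarithmic factors. Proposition 4 separates them: only those with $q>0$ are universally consistent.

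### 5.2 Sums of trees

The criterion also applies to priors that are not stationary processes. Let $g$ be a sum of finitely many regression trees. In each tree, nodes split independently, with probability $q_j$ at depth $j$, along a coordinate direction. Cut points and leaf values may have any prior that does not depend on the data.

**Proposition 5.** *If $q_j\to0$, then (W) holds at every design.*

This includes the splitting probabilities $q_j=0.95(1+j)^{-2}$ of Chipman et al. (2010). By Proposition 1(i), such a model is consistent at every admissible law under (T1) or (T2).

## 6. Concluding remarks

Under the assumptions of Proposition 1, universal consistency depends only on the prior of $g$. Neither the upper tail of $r$ nor the sharing of $r$ between signal and noise enters the criterion. In the eTPR model of Proposition 4, protection against large errors at rare inputs comes from a sufficiently light tail on the inverse length scales. Corollary 1 obtains this protection while keeping the closed forms.

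The results have limits. They concern a single curve and give no rates. Convergence at new inputs is in probability, not in mean square. The counterexample (4) has an atom in its design, and its failure is shown along a subsequence. Finally, for a shared scale whose prior reaches down to zero, sufficiency is proved only for the eTPR model in case (a).

## Appendix A. The white noise condition

We write "w.h.p." for "with probability tending to one", and $|\cdot|$ for the Euclidean norm of a vector. Besides Hoeffding's inequality we use four standard facts.

- **(F1)** (Chernoff.) The average of $n$ i.i.d. variables in $[0,1]$ with mean at most $\delta<\zeta$ exceeds $\zeta$ with probability at most $(e\delta/\zeta)^{\zeta n}$.
- **(F2)** (Laurent and Massart, 2000.) If $0\preceq H\preceq I$, then $\Pr(\xi^TH\xi>\operatorname{tr}H+2\sqrt{nu}+2u)\le e^{-u}$.
- **(F3)** (Sudakov's and the Gaussian Poincaré inequalities; see Boucheron et al., 2013.) If $g_1,\dots,g_J$ are $\delta$-separated in $\|\cdot\|_n$, then $\max_j\langle\xi,g_j\rangle_n$ has mean at least $c\delta\sqrt{(\log J)/n}$, with $c$ universal. Its variance is at most $\max_j\|g_j\|_n^2/n$.
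- **(F4)** (Talagrand, 1996.) A convex 1-Lipschitz function of independent variables in $[-B,B]$ differs from its median by more than $u$ with probability at most $4e^{-u^2/(16B^2)}$.

A bar denotes clipping to $[-B,B]$, where $B\ge1$. We split the errors as
$$\epsilon=\epsilon'+\epsilon'',\qquad \epsilon'=\bar\epsilon-E(\bar\epsilon\mid x). \tag{A.1}$$
Then $|\epsilon'|\le2B$, and $E(\epsilon'')^2\to0$ as $B\to\infty$.

**Lemma 1.** *Condition (W) holds at $P$ if and only if, for all $M,b,C>0$,*
$$\Pi\{\|g\|_n\le M,\ \langle\xi,g\rangle_n\ge b\}\le e^{-Cn}\quad\text{w.h.p.} \tag{A.2}$$
*In that case (A.2) also holds with $\xi$ replaced by the errors $\epsilon$ of any law with design $P$ and $v<\infty$.*

**Proof.** For $z\in R^n$ put $F(z)=\log\{1+E_\Pi\exp(z^Tg-|g|^2/2)\}$. This function is convex, and $0\le F(z)\le\log2+|z|^2/2$. By uniform integrability, (W) is equivalent to $F(t\xi)/n\to0$ in probability for every $t$.

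Suppose that (A.2) holds. On the event $\|\xi\|_n\le2$,
$$Z_n(t)\le e^{tbn}+e^{2t^2n}\,\Pi\{\|g\|_n\le4t,\ \langle\xi,g\rangle_n\ge b\}.$$
Since $b$ is arbitrary, (W) follows.

Conversely, assume (W). Choose $B$ so that $\|\epsilon''\|_n\le b/(2M)$ w.h.p. We use the usual comparison with Gaussian multipliers. Given the inputs, the $\epsilon_i'$ are independent, centred and bounded by $2B$. Replacing them one at a time by $2B\operatorname{sign}(\xi_i)$ cannot decrease the mean of a convex function. Since $\operatorname{sign}(\xi_i)=\sqrt{\pi/2}\,E\{\xi_i\mid\operatorname{sign}(\xi_i)\}$, Jensen's inequality gives
$$EF(t\epsilon')\le EF(\sqrt{2\pi}\,Bt\,\xi)=o(n).$$
Moreover, w.h.p.,
$$\Pi\{\|g\|_n\le M,\ \langle\epsilon,g\rangle_n\ge b\}\le\exp\{F(t\epsilon')-ntb/2+nM^2/2\}.$$
Taking $t$ large proves the last assertion. It includes (A.2) as the case $\epsilon=\xi$. ♯

Write $R_n(f)=\|y-f\|_n^2$, so that
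$$R_n(f)=\|\epsilon\|_n^2+\|f-f_0\|_n^2-2\langle\epsilon,f\rangle_n+2\langle\epsilon,f_0\rangle_n . \tag{A.3}$$

**Lemma 2.** *For each $\delta>0$ there is $c_\delta>0$ such that $\Pr\{R_n(f)\le v+\delta^2/4\}\le e^{-2c_\delta n}$ for every fixed $f$ with $\rho(f,f_0)>\delta$.*

**Proof.** Let $h=f-f_0$. Clipping is 1-Lipschitz, so $R_n(f)\ge\|\bar\epsilon-\bar h\|_n^2$. Also
$$E\{\epsilon-\bar h(x)\}^2=v+\|\bar h\|_P^2\ge v+\delta^2 .$$
By the triangle inequality, $E\{\bar\epsilon-\bar h(x)\}^2\ge v+\delta^2/2$ for a large $B$ that does not depend on $f$. Hoeffding's inequality finishes the proof. ♯

Put $\Lambda(r,R)=\frac12\log r+R/(2r)$, which is minimized over $r$ at $r=R$. We normalize the likelihood as
$$L=\exp\big[n\Lambda(v,v)-n\Lambda\{r,R_n(f)\}\big].$$
The posterior probability of a set $A$ is $E_\Pi(L;A)/E_\Pi L$, and
$$L\le(ev/r)^{n/2},\qquad L\le\{v/R_n(f)\}^{n/2}. \tag{A.4}$$

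**Proof of Proposition 1(i).**

*Step 1: the denominator.* This is Schwartz's argument. For $\eta>0$, the set where $\Lambda(r,v+\|f-f_0\|_P^2)<\Lambda(v,v)+\eta$ has positive prior mass. At each of its points, $e^{\eta n}L\to\infty$ almost surely. By Fubini's theorem and Fatou's lemma,
$$E_\Pi L\ge e^{-\eta n}\quad\text{w.h.p., for every }\eta>0. \tag{A.5}$$

*Step 2: extreme values of $r$.* By (A.4), $L\le e^{-n}$ when $r>r_+=e^3v$. We also need $r_->0$ such that
$$E_\Pi(L;\,r<r_-)\le2e^{-n}\quad\text{w.h.p.} \tag{A.6}$$
Under (T1) this is trivial.

Under (T2), condition on the inputs. Let $\varphi$ be the sub-probability density of the vector $g+\sqrt r z$ on the event $r<r_-$, and use the same letter for its measure. The left side of (A.6) equals $(2\pi ev)^{n/2}\varphi(y)$.

Let $U(w)$ be the $\|\cdot\|_n$-ball with centre $w$ and radius $d=\sqrt v/4$. Then
$$\varphi\{U(y)\}\le\Pi\{R_n(g)\le v/4\}+\Pr(\|z\|_n>d/\sqrt{r_-}).$$
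Fix any $C$. By (A.3) and Lemma 1, the first term is at most $e^{-Cn}/2$ w.h.p. By (F2), so is the second if $r_-$ is small. Hence, with $M^2=2Ey^2$, the vector $y$ lies w.h.p. in
$$G=\big\{w:\ \|w\|_n\le M,\ \varphi\{U(w)\}\le e^{-Cn}\big\}.$$

The set $G$ depends only on the inputs. A maximal $d$-separated subset of $G$ has at most $(1+2M/d)^n$ points, so $\varphi(G)\le(1+2M/d)^ne^{-Cn}$. If $q$ bounds the conditional density of a response, then $E\{\varphi(y);\,y\in G\}\le q^n(1+2M/d)^ne^{-Cn}$. For large $C$, Markov's inequality gives (A.6).

*Step 3: $r_-\le r\le r_+$.* Fix $\delta$, put $\gamma=\delta^2/4$, and choose $\eta>0$ with $5\eta\le\min(\gamma,c_\delta r_-)$. W.h.p., $\big|\|\epsilon\|_n^2-v\big|\le\eta$, $|\langle\epsilon,f_0\rangle_n|\le\eta$ and $\|y\|_n$ is bounded by a constant. We divide the remaining parameters into three sets.

1. If $R_n(f)>v+\gamma$, then $L\le e^{-n\gamma/(2r_+)}$.
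2. If $R_n(f)\le v+\gamma$ and $\langle\epsilon,f\rangle_n\ge\eta$, then $\|g\|_n\le M$ and $\langle\epsilon,g\rangle_n\ge b$ for fixed $M,b>0$. By Lemma 1 and (A.4), this set contributes at most $e^{-n}$ to $E_\Pi L$ w.h.p.
3. On the rest, (A.3) gives $v+\|f-f_0\|_n^2-5\eta\le R_n(f)\le v+\gamma$. Thus $\|f-f_0\|_n\le\delta$ and $L\le e^{c_\delta n/2}$. By Lemma 2, Fubini's theorem and Markov's inequality, the part with $\rho(f,f_0)>\delta$ has prior mass at most $e^{-c_\delta n}$ w.h.p.

The event in (3) therefore makes an exponentially small contribution to $E_\Pi L$. Together with (A.5), this proves the result. Conditions (T1) and (T2) were used only to obtain (A.6). ♯

**Proof of Proposition 1(ii).** Let $(x_i,\xi_i)$, $i\ge1$, be drawn as in Section 3.1, and put
$$G_m=\{g:\ \|g\|_m\le M,\ \langle\xi,g\rangle_m\ge b\}.$$
By Lemma 1 there are $M,b,C$ with $\limsup_m\Pr\{\Pi(G_m)>e^{-Cm}\}>0$.

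*Step 1: the point $x_0$.* Each $g\in G_m$ has $|g(x_i)|\le2M$ for at least three quarters of the indices $i\le m$. Hence at least half of these indices satisfy
$$\Pi\{G_m,\ |g(x_i)|\le2M\}\ge\Pi(G_m)/2 .$$
By exchangeability,
$$\limsup_m\Pr\big[\Pi\{G_m,\ |g(x_m)|\le2M\}>e^{-Cm}/2\big]>0 .$$
On the set inside, w.h.p., $\|g\|_{m-1}\le2M$ and $\langle\xi,g\rangle_{m-1}\ge b/2$. After changing $M,b,C$, we obtain $\limsup_m\int\phi_m\,dP>0$, where
$$\phi_m(u)=\Pr\big[\Pi\{G_m,\ |g(u)|\le M\}>e^{-Cm}\big].$$
The reverse Fatou lemma gives a point $x_0$ with $\limsup_m\phi_m(x_0)>0$. If $g$ is uniformly bounded, we enlarge $M$ to exceed its bound.

Partition $[-M,M]$ into finitely many intervals, as short as we please. By the pigeonhole principle, one of them, $I_0$, satisfies
$$\limsup_m\Pr\big[\Pi\{G_m,\ g(x_0)\in I_0\}>e^{-(C+1)m}\big]>0. \tag{A.7}$$
The constants $M,b,C$ do not depend on the length of $I_0$.

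*Step 2: the law $Q$.* Take $v>0$ in the support of $r$, and put $\chi_0=\chi(v)$ and $\sigma=\sqrt{v/(2\eta)}$. Choose $\eta<1/2$ so small that
$$\Gamma=\sigma\chi_0b-9\chi_0^2M^2-1\ge4v(C+4).$$
Next choose the length of $I_0$ and a neighbourhood $V$ of $v$ so small that, for all $r\in V$ and $w,w'\in I_0$,
$$v/2\le r\le2v,\qquad \Lambda(r,v)\le\Lambda(v,v)+\eta,\qquad\{\chi(r)w-\chi_0w'\}^2\le\eta .$$

Let $P'$ be the design of (4). There is a function $g_0$ in the $L^2(P')$-support of $g$ with $|g_0|\le M$ and $g_0(x_0)\in I_0$. If constants are in the support, take a constant in $I_0$. If $g$ is bounded, note that $\Pi\{g(x_0)\in I_0\}>0$ and that almost every draw of $g$ lies in the support, because $L^2(P')$ is separable.

Let $Q$ be the law (4) with $f_0=\chi_0g_0$. It is admissible, and its conditional density is at most $(\pi v)^{-1/2}$.

*Step 3: the denominator is exponentially large.* Take $n=\lfloor(m-m^{2/3})/\eta\rfloor$. The number $m'$ of observations of the second kind lies in $[m-2m^{2/3},m]$ w.h.p. We may realize these observations as $(x_i,f_0(x_i)+\sigma\xi_i)$, $i\le m'$.

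Let $g\in G_m$, $g(x_0)\in I_0$ and $r\in V$, and put $h=f-f_0$. The following bounds are uniform in such $g$ and $r$. By the Cauchy–Schwarz inequality, $\sum_{m'<i\le m}\xi_ig(x_i)=O_P(m^{5/6})$. Hence
$$\sum_{i\le m'}\{2\sigma\xi_ih(x_i)-h(x_i)^2\}\ge m(\sigma\chi_0b-9\chi_0^2M^2)-o_P(m).$$
Since $h(x_0)^2\le\eta$ and $n\eta\le m$, the corresponding sum over the observations of the first kind is at least $-m-o_P(m)$.

The two sums add up to $n\{\|\epsilon\|_n^2-R_n(f)\}$. It follows that $R_n(f)\le v-\eta\Gamma+o_P(1)$, and so
$$n^{-1}\log L\ge-\eta+\eta\Gamma/(4v)-o_P(1)\ge\eta(C+3)-o_P(1).$$
Now use (A.7), $\Pi(r\in V)>0$ and $m/n\to\eta$. Along a subsequence, with probability bounded away from zero,
$$E_\Pi L\ge e^{\eta n}. \tag{A.8}$$

*Step 4: functions near $f_0$ contribute less.* Let $\rho_n$ be $\rho$ with the empirical design in place of $P'$. If $\rho_n(f,f_0)\le\zeta$, clipping gives
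$$R_n(f)^{1/2}\ge\|\bar\epsilon\|_n-\|\bar h\|_n\ge\|\bar\epsilon\|_n-B\sqrt\zeta .$$
Choose $B$ large and then $\zeta$ small. W.h.p., all such $f$ have $R_n(f)\ge ve^{-\eta}$, and so $L\le e^{\eta n/2}$ by (A.4).

For any fixed $f$ and $r$, the bound on the conditional density gives $E(L\mid\text{inputs})\le(2e)^{n/2}$. By (F1),
$$E\,E_\Pi\{L;\ \rho(f,f_0)\le\delta,\ \rho_n(f,f_0)>\zeta\}\le(2e)^{n/2}(e\delta/\zeta)^{\zeta n},$$
which is at most one for a small $\delta<\zeta$.

Since $\rho_n(f,f_0)\le\|f-f_0\|_n$, the event in part (ii) contributes at most $2e^{\eta n/2}$ to $E_\Pi L$ w.h.p. Comparison with (A.8) completes the proof. ♯

## Appendix B. The summability condition

**Proof of Proposition 2.**

*(R) implies (A.2).* Fix $M,b,C$. W.h.p., $n^{-1}\sum\xi_i^4\le16$, and hence $\|\xi\|_n\le2$. If $\|g\|_n\le M$, then $|g(x_i)|>B$ for at most $nM^2/B^2$ indices. Hölder's inequality gives
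$$|\langle\xi,g-\bar g\rangle_n|\le2M\sqrt{M/B}\le b/3$$
for large $B$.

Put $\gamma=b^2/(18B^2)$ and fix $s<\min\{1,\gamma/(C+1)\}$. Take a partition as in (R), and choose $g_j\in A_j$. For $g\in A_j$ we have $\int|\bar g-\bar g_j|\,dP\le(1+B^2)\delta$. If $\delta$ is small, (F1) gives
$$\Pr(\|\bar g-\bar g_j\|_n>b/6)\le e^{-(C+2)n}.$$
By Fubini's theorem and Markov's inequality, the functions for which this event occurs have prior mass at most $e^{-(C+1)n}$ w.h.p.

Any other function in the set (A.2) lies in a cell $A_j$ for which the event $E_j=\{\langle\xi,\bar g_j\rangle_n\ge b/3\}$ occurs. Since $\Pr(E_j)\le e^{-\gamma n}$ and $w\mapsto w^s$ is subadditive,
$$\Pr\Big\{\sum_j\Pi(A_j)1_{E_j}>e^{-(C+1)n}\Big\}\le e^{s(C+1)n-\gamma n}\sum_j\Pi(A_j)^s\to0 .$$
This proves (A.2).

*(A.2) implies (R) when $|g|\le B$.* Suppose that (R) fails for diameter $2\delta$ and power $s$. Below, a ball is a closed $L^2(P)$-ball of radius $\delta$. Its $\rho^*$-diameter is at most $2\delta$.

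Let $T(J)$ be the infimum of the prior mass left uncovered by $J$ balls, and put $q=2/s$. We claim that $T(J)\ge J^{-q}$ for infinitely many $J$. Otherwise, for each large $l$, some $2^l$ balls leave mass at most $2^{-lq}$ uncovered. Make all these balls disjoint in order of increasing $l$. The cells at level $l+1$ contribute at most $2^{l+1}2^{-2l}$ to $\sum_j\Pi(A_j)^s$, and this sum would be finite.

Fix a large $J$ with $T(J)\ge J^{-q}$. As long as some ball holds more than a fraction $J^{-1/2}$ of the remaining mass, remove it. After $J$ removals the remaining mass would be at most $e^{-\sqrt J}<J^{-q}$, so the procedure stops earlier. Let $\Pi'$ be the normalized remainder. Then $\Pi\ge J^{-q}\Pi'$, and every ball has $\Pi'$-mass at most $J^{-1/2}$.

Draw $J'=\lfloor J^{1/5}\rfloor$ independent functions $g_j$ from $\Pi'$. With probability at least $1-J^{-1/10}$, they are $\delta$-separated in $L^2(P)$. Let $n=\lceil A\log J\rceil$. For a large constant $A$ depending on $B$ and $\delta$, Hoeffding's inequality shows that they are $\delta/2$-separated in $\|\cdot\|_n$ w.h.p.

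Since $(\log J')/n\to1/(5A)$, (F3) gives a constant $b>0$ such that $\max_j\langle\xi,g_j\rangle_n\ge b$ w.h.p. Given the inputs and $\xi$, this event has probability at most $J'\,\Pi'(\langle\xi,g\rangle_n\ge b)$. Hence this quantity is at least $1/2$ w.h.p., and
$$\Pi(\langle\xi,g\rangle_n\ge b)\ge J^{-q}/(2J')\ge e^{-(q+1)n/A}.$$
This contradicts (A.2) with $M=B$. The last assertion of the proposition follows from Proposition 1. ♯

## Appendix C. Kernels and trees

**Proof of Proposition 3.** Gaussian integration gives
$$Z_n(t)=E_\Pi\big\{|I+K_\theta|^{-1/2}\exp(\tfrac12t^2\,\xi^TH_\theta\xi)\big\}.$$
Let $\tilde Z_n(t)$ be the same expression with $d_n(\theta)$ in place of $\xi^TH_\theta\xi$. Under the correspondingly tilted hyperprior, $Z_n/\tilde Z_n$ is the mean of $\exp[\frac12t^2\{\xi^TH_\theta\xi-d_n(\theta)\}]$. By Jensen's inequality, $E(\log Z_n\mid\text{inputs})\ge\log\tilde Z_n$. Thus (W) implies (5).

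Now let the family be regular. Kernels within $n^{-2}$ of each other have smoother matrices within $1/n$ in operator norm. Applying (F2) on the net gives $\xi^TH_\theta\xi\le d_n(\theta)+o_P(n)$, uniformly on $\Theta_n$. Hence
$$Z_n(t)\le e^{o_P(n)}\tilde Z_n(t)+\Pi(\theta\notin\Theta_n)\,e^{t^2|\xi|^2/2},$$
and (5) implies (W).

Finally, let $k_\theta(u,u)\le\tau_+$, and put $D_n=\log|I+K_\theta|$. At most $2d_n$ eigenvalues of $K_\theta$ exceed one, and the others sum to at most $2d_n$. By concavity of the logarithm,
$$d_n\le D_n\le\min\Big\{n\log(1+\tau_+),\ \ 2d_n+2d_n\log\Big(1+\frac{n\tau_+}{2d_n}\Big)\Big\}.$$
Thus $d_n/n$ and $D_n/n$ are bounded and become small together. By the exponential Markov inequality, each of (5) and (6) is then equivalent to the statement that $n^{-1}\log\Pi(d_n\ge\delta n)\to-\infty$ in probability for every $\delta>0$. ♯

In the rest of this appendix, $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$.

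**Lemma 3.** *In cases (a) and (b), let the inputs lie in $[-R,R]^p$, where $R\ge1$. For every $h>0$, after removing at most $C\prod_l(1+Ra_l\psi/h)$ eigenvalues of $K_\theta$, the rest sum to at most $Cnh^\beta$. Here $C$ does not depend on $h$, and $\beta$ is the Hölder exponent of $\kappa$ in case (a) and $2\alpha$ in case (b).*

**Proof.** Rescale the $l$th coordinate by $a_l\psi$ and cut the box into cubes of side $h$. By Ky Fan's principle, it suffices to approximate $g$ on each cube by a random polynomial of fixed degree, with mean squared error at most $Ch^\beta$.

In case (a), use the value of $g$ at a corner. In case (b), the rescaled process has spectral density proportional to
$$\tau\psi^p(1+\psi^2|w|^2)^{-\alpha-p/2}\le|w|^{-2\alpha-p}. \tag{C.1}$$
The frequencies $|w|>1/h$ have total variance at most $Ch^{2\alpha}$. Replace the remaining part of the process by its Taylor polynomial of degree $\lfloor\alpha\rfloor$. The error variance is at most
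$$C\int_{|w|\le1/h}|hw|^{2\lfloor\alpha\rfloor+2}|w|^{-2\alpha-p}\,dw\le Ch^{2\alpha}. \qquad ♯$$

**Proof of Proposition 4.**

*Support.* The spectral density is positive, so the covariance operator of $g\mid\theta$ on $L^2(P)$ is injective for every $P$. Hence $g$ has full support in $L^2(P)$. This gives (S). For the eTPR model it also shows that every law with $Ey^2<\infty$ and $v>0$ is admissible.

*(8) implies (W).* First let $P$ be supported in $[-R,R]^p$. For $h\le1$, Lemma 3 gives
$$d_n(\theta)\le C(R/h)^pN(\theta)+Cnh^\beta .$$
By (8), $\log E_\Pi e^{td_n}\le Ctnh^\beta+O(1)$. Letting $h\to0$ proves (5).

To check regularity, take $\Theta_n=\{N\le n,\ \psi^p\le n\}$. When $a=(a_1,\dots,a_p)$ lies in a compact subset of $(0,\infty)^p$, we have $N\ge c\psi^p$. So (8) and independence show that $\psi^p$ also has all exponential moments, and $\Theta_n$ has the required prior mass. On $\Theta_n$, the parameters are bounded by a power of $n$. Hölder continuity then gives a net of polynomial size. By Proposition 3, (W) holds at $P$.

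For a general $P$, bound the factor of $Z_n(t)$ belonging to each input outside $[-R,R]^p$ by $e^{t^2\xi_i^2/2}$. Apply the result just proved to the other inputs. This gives
$$\limsup_n n^{-1}E\log\{1+Z_n(t)\}\le\tfrac12t^2\,P\{x\notin[-R,R]^p\},$$
and we let $R\to\infty$.

*(W) implies (8).* Suppose that (8) fails. Choose $\tau_0>0$ with $\Pi(\tau\ge\tau_0)>0$, and put
$$\Theta_n^*=\{n\le N<n+1,\ \tau_0\le\tau\le e^n\}.$$
We claim that $\Pi(\Theta_n^*)\ge e^{-Cn}$ for infinitely many $n$.

Since $N$ is nondecreasing in $\tau$, and $\tau$ is independent of $a$, we have $E_\Pi(e^{tN};\tau\ge\tau_0)=\infty$ for some $t$. This proves the claim without the restriction $\tau\le e^n$. If $\psi^p$ has all exponential moments, that restriction removes mass smaller than any exponential in $n$. Otherwise, confine $a$ to a compact set of positive probability, on which $N\ge c\psi^p$. Some exponential moment of $N$ is still infinite there, and $N<n+1$ forces $\tau\le e^n$ for large $n$. This proves the claim.

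Let $P$ be uniform on $[0,1]^p$ and let $\theta\in\Theta_n^*$. The rescaled spectral density is at least $c$ on $[-1,1]^p$, by assumption in case (a) and by the left side of (C.1) in case (b). Hence $K_\theta\succeq cK^0$, where
$$K^0_{ij}=\prod_{l=1}^p\operatorname{sinc}\{a_l\psi(x_{il}-x_{jl})\},\qquad\operatorname{sinc}w=\frac{\sin w}{w}.$$
We have $\operatorname{tr}K^0=n$ and $E\operatorname{tr}(K^0)^2\le n+Cn^2/N\le Cn$. Monotonicity of eigenvalues and the Cauchy–Schwarz inequality give
$$d_n(\theta)\ge\frac{cn^2}{n+c\operatorname{tr}(K^0)^2}.$$
By Jensen's inequality, $E\,d_n(\theta)\ge cn$.

We also have $\log|I+K_\theta|\le Cn$. In case (a) this follows from Hadamard's inequality. In case (b), apply Lemma 3 with $R=1$ and $h=\lambda^{1/(2\alpha+1)}$, for $\lambda\ge1$. Since $\prod_l(1+a_l\psi/h)\le1+N/h$, at most $C(1+n/h)$ eigenvalues exceed $\lambda$. None exceeds $ne^n$. Therefore
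$$\log|I+K_\theta|\le n\log2+C\int_1^{ne^n}\big(1+n\lambda^{-1/(2\alpha+1)}\big)\frac{d\lambda}{\lambda}\le Cn .$$

Restrict the prior expectation in (5) to $\Theta_n^*$ and apply Jensen's inequality. The left side of (5) is at least $n(ct-C)$ for infinitely many $n$. Thus (5) fails for large $t$, and so does (W).

*The eTPR model in case (a).* It remains to prove (A.6) under (8). Let $\tau_+$ bound $\tau$, and put $S_\theta=y^T(I+K_\theta)^{-1}y$. Gaussian integration gives
$$E_\Pi(L\mid\theta,r)\le(ev/r)^{n/2}\exp\{-S_\theta/(2r)\}. \tag{C.2}$$
For the inverse gamma law, $E_\Pi r^{-n/2}=e^{O(n\log n)}$. By (8), $\Pi(N>n^2)=O(e^{-n^2})$. Hence, for large $n$,
$$E_\Pi(L;\ N>n^2)\le e^{-n}. \tag{C.3}$$
By (C.2), it now suffices to show that $S_\theta\ge cn$ uniformly on $\{N\le n^2\}$, w.h.p.

Choose a box with $v_1=E(\epsilon^2;\ x\in\text{box})>0$, and let the subscript $*$ denote restriction to the observations in it. Discarding observations cannot increase $S_\theta$. With the splitting (A.1),
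$$S_\theta^{1/2}\ge\Phi_\theta-|\epsilon''|,\qquad \Phi_\theta=\big|(I+K_{\theta*})^{-1/2}(f_0+\epsilon')_*\big| .$$
Put $\gamma^2=v_1/\{32(1+\tau_+)\}$. The diagonal entries of $(I+K_{\theta*})^{-1}$ are at least $1/(1+\tau_+)$. So for large $B$, w.h.p., $E(\Phi_\theta^2\mid\text{inputs})\ge16\gamma^2n$ for all $\theta$, and $|\epsilon''|\le\gamma\sqrt n$.

The map $\epsilon'\mapsto\Phi_\theta$ is convex and 1-Lipschitz. By (F4), its conditional median is within $O(B)$ of its root mean square, and $\Phi_\theta\ge3\gamma\sqrt n$ except with exponentially small probability.

On the box, the kernels with $N\le n^2$ have an $n^{-2}$-net of polynomial size. Passing to the net changes $\Phi_\theta^2$ by at most $\|f_0+\epsilon'\|_n^2=O_P(1)$. A union bound gives $S_\theta\ge\gamma^2n$ uniformly, w.h.p. This proves (A.6), so the conclusion of Proposition 1(i) holds, including its exponential bound. ♯

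**Proof of Corollary 1.** The maximizer $\hat\theta$ is a posterior mode of $\theta$. By (A.5) and (C.3), the posterior mass of $\{N>n^2\}$ tends to zero. So $\hat\theta$ has posterior mass at least $n^{-C}$ w.h.p.

The posterior probability in (3) is exponentially small, so it still tends to zero conditionally on $\theta=\hat\theta$. The conditional law of $f$ is symmetric about $\hat f$. Hence, w.h.p., there is an $f$ such that both $f$ and $2\hat f-f$ are within $\delta$ of $f_0$ in both distances. Their midpoint satisfies $\rho(\hat f,f_0)\le2\delta$ and $\|\hat f-f_0\|_n\le\delta$. ♯

**Proof of Proposition 5.** Truncate a tree at a large depth. Let $\phi_j$ be the moment generating function, at $t$, of the number of leaves descending from a node of depth $j$. Then $\phi_j\le e^t+q_j\phi_{j+1}^2$.

Choose $j_0$ so that $q_j\le e^{-t}/4$ for $j\ge j_0$. Backward induction gives $\phi_j\le2e^t$ for $j\ge j_0$, and hence a bound on $\phi_0$ that does not depend on the truncation. The total number $J$ of leaves therefore has all exponential moments. Thus $\Pi(J>\delta n)\le e^{-Cn}$ for all $\delta,C>0$ and large $n$.

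The partition of the sample by a tree is determined by the shape of the tree, its splitting coordinates and the numbers of observations in its leaves. With $j$ leaves there are at most $(4p)^j\binom{n+j}{j}$ possibilities. When $J\le\delta n$, the vector $g$ therefore lies in one of at most $e^{u(\delta)n}$ subspaces of dimension at most $\delta n$. These subspaces depend only on the inputs, and $u(\delta)\to0$ as $\delta\to0$.

For small $\delta$, (F2) shows that w.h.p. the projection of $\xi$ on each of these subspaces has $\|\cdot\|_n$-norm less than $b/M$. The set in (A.2) is then contained in $\{J>\delta n\}$, and Lemma 1 gives (W). ♯
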